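# Scheduling Selfish Best Responses for Collective Influence Maximization: Heavy-Tailed Pauses Give the Optimal Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collective influence maximization, $n$ competing products select seeds in a social graph, and each user adopts the most similar product that reaches it. The GCW framework lets the products play selfish best responses in rounds. We ask how much total influence can be secured by controlling only *when* each product responds.

Suppose that every user has at most $R\le n$ distinct positive similarities. If each product sleeps for an independent heavy-tailed time after every exact best response, the expected influence is within a factor $(1+o(1))\ln R$ of the optimum. This schedule never inspects the graph. For large $R$ and $n\ge R^9$, we construct independent cascade instances in which every state reachable from empty seed sets loses a factor $(1-o(1))\ln R$. Hence the optimal worst-case loss is $\Theta(\log n)$, even for a scheduler with full knowledge.

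In contrast, any number of full rounds can lose $\Omega(\sqrt n)$. With $O(M)$ exact responses, where $n\le M\le n^2$, the optimal loss is $n/\sqrt M$ up to a factor $O(\log^2 n)$. The lower bounds use graphs of size superpolynomial in $n$.

## 1 INTRODUCTION

Influence maximization seeks a few seed users whose recommendations spread widely through a network [9]. Tsaras, Trimponias, Ntaflos and Papadias [15] study it for several competing products under their *Awareness-to-Influence* (AtI) model. Their algorithm, GCW, treats the products as players and runs one round of best responses. Its guarantee depends on the value that products take from each other during the run, which they measure experimentally. They also discuss the order of the players and experiment with further rounds.

This suggests treating the schedule itself as the object of design. For example, a platform that hosts independent advertisers may be unable to dictate their seeds or objectives, but it can decide when a campaign is open for revision. *How much influence can be guaranteed through this decision alone?*

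In general monotone utility games, the class to which GCW belongs, scheduling does not help in the worst case: every sequence of best responses can lose a factor of about $n$ [7]. We show that under AtI the answer is logarithmic, and that reaching it requires some products to stay still for very long periods. Below, $R\le n$ bounds the number of distinct positive similarities of any user, and responses are exact unless stated otherwise. Our results are the following:

- We propose *Pareto Sleep*, a decentralized schedule that loses a factor $\ln R+O(\sqrt{\ln R})$ from any initial state. With $\alpha$-approximate responses, an expected $O(nR^2\log^3R)$ moves give loss $(2+o(1))\ln R/\alpha$ (Theorem 1).
- We prove that no schedule can guarantee a loss below $\ln R-\ln\ln R-2$ when $R$ is large and $n\ge R^9$ (Theorem 3).
- For $n\le M\le n^2$, we obtain loss $O((n/\sqrt M)\log^2n)$ with $O(M)$ moves (Theorem 2).
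- We prove a loss of $\Omega(n/\sqrt D)$, for $D\ge n$, whenever every product moves in every window of $D$ moves. This covers short schedules as well as arbitrarily many full rounds (Theorem 4).

Both lower bounds use independent cascade instances of superpolynomial size, started from empty seed sets.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents and analyzes the schedule. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 recalls the model, and Section 2.2 discusses what is known about best-response dynamics.

### 2.1 Awareness-to-Influence Background

Each user $v\in V$ has a similarity $w_{v,j}\in[0,1]$ to each product $j\in\{1,\dots,n\}$. Product $j$ selects a seed set $S_j$ within its budget, and a *state* is a vector $\mathbb S=(S_1,\dots,S_n)$. Awareness spreads from the seeds, independently for different products. We write $a_{v,j}(S_j)$ for the probability that $v$ becomes aware of $j$.

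In the independent cascade variant, AtIic, an edge $(u,v)$ transmits awareness of $j$ with probability $p(u,v)\,w_{v,j}$. Our upper bounds use only the independence across products, so they also cover the linear threshold variant.

A user adopts a most similar product among those it is aware of. The *total influence* $\sigma(\mathbb S)$ is the expected sum of the adopted similarities, and OPT is its maximum. If $q_{v,\tau}(\mathbb S)$ is the probability that $v$ is aware of some product of similarity at least $\tau$, then

$$\sigma(\mathbb S)=\sum_v\int_0^1 q_{v,\tau}(\mathbb S)\,d\tau. \tag{1}$$

In GCW, a responding product counts a user only if that user is unaware of every other product of equal or higher similarity [15, Section 4.1]. Its objective is therefore

$$u_j(S_j,\mathbb S_{-j})=\sum_v w_{v,j}\,a_{v,j}(S_j)\prod_{i\ne j:\;w_{v,i}\ge w_{v,j}}\bigl(1-a_{v,i}(S_i)\bigr). \tag{2}$$

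We use this objective throughout. Maximizing it is a weighted single-product problem, which can be approximated within $1-1/e-\varepsilon$ [9, 15].

### 2.2 Related Work on Best-Response Dynamics

Equilibria of monotone utility games lose at most a factor of 2 [16], and the same holds for no-regret play [13]. An owner who dictates all seeds can obtain $1-1/e-\varepsilon$ of the optimum by submodular maximization over a partition matroid [2]. Neither fact applies to myopic best responses, which need not converge.

Mirrokni and Vetta [12] give constant guarantees for one round in *basic* utility games, but GCW is not basic. Goemans et al. [7] introduce sink equilibria, the closed classes of best-response dynamics, and show that their worst-case loss in monotone utility games lies between $n$ and $n+1$. Konda et al. [10] bound this loss when utilities are close to the social objective. They also show that in smooth games every *better*-response sink contains a good state, whereas a best-response sink can be worthless. Our results determine the worst-case quality of the best state in a best-response sink of GCW, with no closeness assumption.

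Rules for selecting the next player are studied in [1, 6]. In congestion games, letting the players move about equally often leads quickly to good states [5], and round-robin activation gives good welfare in item-bidding auctions [4]. In GCW such schedules are exponentially worse than the best one.

Several of our tools have antecedents. The sleep distribution has the scale-free tail of Mandelbrot's random cutouts [11], and Drucker [3] randomizes over time scales to defeat an adversary in prediction. The proof of Theorem 2 separates short and long jumps, as in the online selection of increasing subsequences [14]. The task in Section 5.2 resembles bounded time-stamping [8], with the additional constraint that each product's level at each user is fixed in advance.

## 3 PROBLEM DEFINITION

In a *move*, one product replaces its seed set by an *$\alpha$-response*: a set whose value (2) is at least $\alpha$ times the maximum. This may hold only in expectation over the product's own randomness. The response is *exact* if $\alpha=1$. Responses may depend on the past, but not on the scheduler's future random choices.

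**Response scheduling problem:** choose which product makes each move, and when to stop, so as to minimize the *loss* $\mathrm{OPT}/\mathbb E[\sigma(\mathbb S)]$ of the final state $\mathbb S$.

An instance has *resolution* at most $R$ if every user has at most $R$ distinct positive similarities. Every instance has resolution at most $n$.

The next lemma is the standard price-of-anarchy argument [13, 16]. We split it by product, because different products will respond to different states.

**Lemma 1.** *There are constants $o_j\ge0$ and functions $e_j\ge0$ such that $\sum_jo_j=\mathrm{OPT}$ and, for every state $\mathbb S$,*

$$\sum_je_j(\mathbb S)\le\sigma(\mathbb S),\qquad \max_{S}u_j(S,\mathbb S_{-j})\ge o_j-e_j(\mathbb S).$$

*Proof.* Let $(O_1,\dots,O_n)$ be optimal, and let $\pi_{v,j}$ be the probability that $v$ adopts $j$ in that state. Then $\sum_j\pi_{v,j}\le1$ and $\pi_{v,j}\le a_{v,j}(O_j)$. Put

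$$o_j=\sum_v\pi_{v,j}w_{v,j},\qquad e_j(\mathbb S)=\sum_v\pi_{v,j}\int_0^{w_{v,j}}q_{v,\tau}(\mathbb S)\,d\tau.$$

The $o_j$ sum to OPT, and (1) gives the first inequality. For every $\tau\le w_{v,j}$, the product over $i$ in (2) is at least $1-q_{v,\tau}(\mathbb S)$. Integrating over $\tau$ gives $u_j(O_j,\mathbb S_{-j})\ge o_j-e_j(\mathbb S)$. □

## 4 SCHEDULING ALGORITHM

Algorithm 1 runs in continuous time. Its parameters are a cap $T>1$, a time unit $d>0$ and a horizon $H>dT$. A product's seeds stay in place while it sleeps or waits.

**Algorithm 1: Pareto Sleep** $(T,d,H)$

1. **for** each product $j$, independently, **repeat** until time $H$:
2. &emsp;wait an exponential time of mean 1
3. &emsp;replace $S_j$ by an $\alpha$-response to the current state
4. &emsp;draw $U$ uniformly from $(0,1)$ and set $L=\min(1/U,T)$
5. &emsp;sleep for time $d(L-1)$
6. output the state at an independent uniform time in $[0,H]$

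We have $\Pr(L>s)=1/s$ for $1\le s<T$, so the mean sleep is $d\ln T$. Section 4.1 reduces the analysis to one user, Section 4.2 introduces a potential function, and Section 4.3 derives the guarantees.

### 4.1 Reduction to a Single User

Fix a user $v$ and a threshold $\tau>0$, and consider only the products with $w_{v,j}\ge\tau$. For the analysis, toss an independent coin of success probability $a_{v,j}(S_j)$ at time 0 and after every move of $j$.

Product $j$ *holds* $v$ while its latest coin is a success. Let $\Omega$ be the amount of time in $[0,H]$ during which some product holds $v$. A *capture* is a move, made by time $H'=H-dT$, after which the mover holds $v$ and no other product of equal or higher similarity does. Let $N$ be the number of captures.

**Lemma 2.** *If $\mathbb E N\le\Gamma\,\mathbb E\Omega$ for all $v$ and $\tau$, then the loss of Algorithm 1 is at most*

$$\frac{H}{H'}\,(1+d\ln T)\Bigl(1+\frac{\Gamma}{\alpha}\Bigr).$$

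*Proof.* Let $\mathbb S(t)$ be the state at time $t$, and put $W=\int_0^H\mathbb E\,\sigma(\mathbb S(t))\,dt$. Let $P$ be the expected sum of the values (2) obtained by the moves up to time $H'$. Given the run of the algorithm, the coins are independent. Hence (1) and (2) give

$$P=\sum_v\int_0^1\mathbb E N\,d\tau\le\Gamma\sum_v\int_0^1\mathbb E\Omega\,d\tau=\Gamma W.$$

Suppose that $j$ makes $m_j$ moves in expectation by time $H'$. Its expected waiting time in $[0,H']$ is $m_j$, and its expected sleeping time there is at most $m_jd\ln T$. Thus $m_j\ge H'/(1+d\ln T)$.

Whatever the history, $j$ moves at rate at most 1. So the expected sum of $e_j$ over the states to which $j$ responds is at most $\int_0^H\mathbb E\,e_j(\mathbb S(t))\,dt$. By Lemma 1,

$$P\ge\alpha\Bigl(\frac{H'\cdot\mathrm{OPT}}{1+d\ln T}-W\Bigr).$$

The output has expected influence $W/H$, and the two bounds on $P$ give the claim. □

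### 4.2 The Potential Function

Give the products *ranks* in $\{1,\dots,R\}$ so that strictly higher similarity to $v$ implies strictly higher rank. At any time, define

$$z_r=1+\tfrac1d\cdot(\text{longest remaining sleep that follows a capture of rank at least } r),$$

with $z_r=1$ if there is no such sleep. Thus $T\ge z_1\ge\dots\ge z_R\ge1$. The *floor* $f$ is the number of indices $r$ with $z_r>1$. A product that sleeps after a capture still holds $v$. Hence every capture has rank $f+i$ for some $i\ge1$, which we call its *jump*.

For $\gamma\in(0,1)$ and $1\le b\le R$, define

$$\Phi=\max\Bigl\{\sum_rx_r(z_r-1)\;:\;\sum_rx_r\le1,\quad 0\le x_r\le z_r^{-\gamma}/b\Bigr\}.$$

The potential averages the times for which the ranks remain blocked, so it decays at a bounded rate. The caps on $x_r$ ensure that a capture raises it substantially, however long the lower ranks are already blocked.

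**Lemma 3.** *Suppose that $g=\frac{1-\gamma}{\gamma}\bigl(1-\frac{R}{bT^\gamma}\bigr)$ is positive. Then*

$$\mathbb E\sum_{\text{captures}}\min\Bigl(1,\frac{\text{jump}}{b}\Bigr)\le\frac{\mathbb E\Omega}{dg}.$$

*Proof.* Between captures, each $z_r$ decreases at rate at most $1/d$, and a feasible $x$ stays feasible. So $\Phi$ falls at rate at most $1/d$, and only while $v$ is held. Since $\Phi=0$ at times $0$ and $H$, its changes at captures sum to at most $\Omega/d$.

It remains to show that a capture with jump $i$ raises $\Phi$ by at least $g\min(1,i/b)$, in expectation over its draw $L$.

Take an optimal $x$ supported on $r\le f$. Raise $x_{f+1},\dots,x_{f+i}$ until either $\sum_rx_r=1$ or all of them equal $1/b$. This keeps $x$ feasible and optimal.

The capture replaces $z_r$ by $z'_r=\max(z_r,L)$ for $r\le f+i$. The vector $x'_r=x_r(z_r/z'_r)^\gamma$ is feasible afterwards, and $x'_r\le x_r$. Hence $\Phi$ increases by at least

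$$\sum_r(x'_rz'_r-x_rz_r)=\sum_rx_rz_r^\gamma\bigl((z'_r)^{1-\gamma}-z_r^{1-\gamma}\bigr).$$

For $1\le z\le T$,

$$\mathbb E\bigl[\max(z,L)^{1-\gamma}-z^{1-\gamma}\bigr]=\int_z^T(1-\gamma)s^{-\gamma}\,\frac{ds}{s}=\frac{1-\gamma}{\gamma}\bigl(z^{-\gamma}-T^{-\gamma}\bigr).$$

The expected increase is therefore at least

$$\frac{1-\gamma}{\gamma}\sum_rx_r\bigl(1-(z_r/T)^\gamma\bigr), \tag{3}$$

and every term of this sum is nonnegative.

If $\sum_rx_r=1$, then $x_rz_r^\gamma\le1/b$ shows that (3) is at least $g$. Otherwise, the $i$ raised coordinates alone contribute $\frac{1-\gamma}{\gamma}\cdot\frac ib(1-T^{-\gamma})$. This is at least $gi/b$, because $b\le R$. □

### 4.3 Quality Guarantees

**Theorem 1.** *Let $R\ge3$ and $\gamma\in(0,1)$. Set $T=(R\ln R)^{1/\gamma}$, $d=\sqrt{\ln R}/\ln T$ and $H=T\ln R$. On every AtI instance of resolution at most $R$, and from every initial state, Algorithm 1 makes at most $nT\ln R$ moves in expectation and has loss at most*

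$$\frac{\ln R+O(\sqrt{\ln R})}{\alpha(1-\gamma)}.$$

*The implied constant is absolute.*

*Proof.* At each user, rank the products by their distinct similarity values, and apply Lemma 3 with $b=1$. Every capture counts fully, so Lemma 2 applies with

$$\Gamma=\frac1{dg}=\frac{\ln R+\ln\ln R}{(1-\gamma)(1-1/\ln R)\sqrt{\ln R}}.$$

Moreover $1+d\ln T=1+\sqrt{\ln R}$, and $d\le1$ gives $H'/H\ge1-1/\ln R$. Substituting into Lemma 2 yields the loss. The bound on the number of moves holds because each product moves at rate at most 1. □

With exact responses and large $R$, the choice $\gamma=1/\sqrt{\ln R}$ gives loss $\ln R+O(\sqrt{\ln R})$. The choice $\gamma=1/2$ uses $O(nR^2\log^3R)$ moves. Taking $R=n$ and $\gamma$ close to 1 gives loss $O_\varepsilon(\log n)$ with $O_\varepsilon(n^{2+\varepsilon})$ moves. Next we consider smaller numbers of moves.

**Theorem 2.** *Let $n\ge3$ and $n\le M\le n^2$. With parameters depending only on $n$ and $M$, Algorithm 1 makes $O(M)$ moves in expectation and has loss $O\bigl(\frac{n}{\alpha\sqrt M}\log^2n\bigr)$, on every AtI instance and from every initial state.*

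*Proof.* Give the products distinct ranks, with $R=n$. Set

$$b=\frac{n^2}{M},\qquad\gamma=\frac{\ln n}{1+\ln n},\qquad T=(2n/b)^{1/\gamma},\qquad d=1,\qquad H=2T.$$

Then $g=1/(2\ln n)$ and $2\le T\le4en/b$, so $nH=O(M)$. We distinguish three kinds of captures.

(i) Captures with jump at least $\sqrt b$ number at most $2\sqrt b\,\ln n\cdot\mathbb E\Omega$ in expectation, by Lemma 3.

(ii) Captures with a smaller jump and a positive floor occur while $v$ is held. At any moment at most $\sqrt b$ products could make one, each at rate at most 1. Their expected number is at most $\sqrt b\,\mathbb E\Omega$.

(iii) Captures at floor zero start pairwise disjoint sleeps of mean length $\ln T$, during which $v$ is held. Their expected number is at most $\mathbb E\Omega/\ln 2$.

Lemma 2 now applies with $\Gamma=O(\sqrt b\log n)$. □

The number of moves is dominated by a Poisson variable of mean $nH$. Aborting after $2nH$ moves thus costs at most $e^{-nH/3}\,\mathrm{OPT}$. For fixed $\alpha$ and large $n$ this is negligible, so the bounds on the number of moves can be made deterministic.

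## 5 LOWER BOUNDS

Section 5.1 turns a combinatorial rule for claiming users into an AtIic instance whose best responses follow that rule. Sections 5.2 and 5.3 supply two such rules. All responses in this section are exact.

### 5.1 From Claim Systems to Social Graphs

A *claim system* with parameters $R,k\ge2$ consists of:

- a finite set of users, each of which gives every product a *level* in $\{0,\dots,R\}$;
- a finite set $\Sigma_j$ of *actions* for each product $j$, where each action *claims* $k$ users at which $j$ has positive level;
- a response $F_j(s_{-j})\in\Sigma_j$ for every $j$ and every profile $s\in\prod_i(\Sigma_i\cup\{\emptyset\})$.

A response is *clean* if, at each user it claims, $j$ has a strictly higher level than every other product claiming that user. Let $\mathrm{cov}(s)$ be the number of users claimed in $s$.

**Lemma 4.** *For every claim system and every $\varepsilon>0$, there is an AtIic instance with unit budgets and resolution at most $R$, in which actions are seed nodes, such that:*

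1. *every clean response is the unique best response;*
2. *$\sigma(s)\le\mathrm{cov}(s)+\varepsilon$ for every profile $s$;*
3. *$\mathrm{OPT}\ge nk-\varepsilon$.*

*Proof.* Give each product $k$ new private users and a new action that claims them. Extend the $F_j$ arbitrarily to the new profiles. We first suppose that an action makes exactly its claimed users aware, and build the graph at the end.

*Step 1: a small bonus for following $F_j$.* Let $J$ be a set of products, $j\in J$, and $a\in\prod_{i\in J}\Sigma_i$. Put

$$\varphi_{j,J,a}(s)=\mathbf 1[s_j=a_j]\prod_{i\in J\setminus j}\mathbf 1[s_i\ne a_i].$$

Every integer function of $s_i$ is an integer combination of the constant 1 and the functions $\mathbf 1[s_i\ne a_i]$. So there are integers $c_{j,J,a}$ with

$$\mathbf 1[s_j=F_j(s_{-j})]=\sum_{J,a}c_{j,J,a}\,\varphi_{j,J,a}(s).$$

A *sensor* of type $(j,J,a)$ is an extra user claimed by each action $a_i$, $i\in J$. Its similarity is $\beta$ to $j$, $2\beta$ to the rest of $J$, and 0 to all other products. By (2), it pays $\beta\varphi_{j,J,a}$ to $j$. To each $i\in J\setminus j$ it pays $2\beta\varphi_{i,J\setminus j,a'}$, where $a'$ is the restriction of $a$.

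By downward induction on $|J|$, choose integers $y_{j,J,a}$ satisfying

$$y_{j,J,a}+2\sum_{i\notin J}\sum_{a_i\in\Sigma_i}y_{i,J\cup i,(a,a_i)}=c_{j,J,a}.$$

Add a common integer to all of them so that they become nonnegative, and create that many sensors of each type. The addition shifts the payoffs of all actions of $j$ equally, because $\sum_a\varphi_{j,J,a}(s)$ is the same for all $s_j\in\Sigma_j$. Hence the sensors pay exactly $\beta$ more for $F_j(s_{-j})$ than for any other action of $j$.

Choose $0<\beta\le1/2$ so that the sensors contribute less than $\varepsilon/2$ to the total influence of any profile.

*Step 2: similarities of the other users.* Level $\ell\ge1$ becomes similarity $1-\eta(R-\ell)$, and level 0 becomes similarity 0. Choose $\eta>0$ with $k\eta R<\beta$, $nk\eta R<\varepsilon/2$ and $\eta R\le1/4$.

These users pay at most $k$ for any action, and at least $k(1-\eta R)\ge3/2$ for a clean response. Together with the bonus, a clean response strictly beats every other action. The private actions together have influence above $nk-\varepsilon/2$.

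*Step 3: the graph.* Each action of $j$ becomes a node with all similarities 0. Join it to each user that it claims, sensors included, by $G$ directed paths of length two. The middle nodes are new, and all edge probabilities are 1. Each middle node has similarity $G^{-2/3}$ to $j$ and 0 to the other products.

When $j$ seeds this action, a claimed user $v$ becomes aware with probability $1-(1-G^{-2/3}w_{v,j})^G$, which tends to 1 as $G\to\infty$. Each bundle of middle nodes contributes $G\cdot G^{-4/3}\to0$ to the influence. Any seed other than an action of $j$ gives $j$ at most $1+G^{-2/3}$.

There are finitely many profiles, and all the required inequalities have slack. So they hold for large $G$. □

### 5.2 Arbitrary Schedules

**Theorem 3.** *For all sufficiently large $R$ and all $n\ge R^9$, there is an AtIic instance with $n$ products, unit budgets and resolution at most $R$ in which every state reachable from empty seed sets by exact best responses satisfies*

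$$\sigma(\mathbb S)\le\frac{\mathrm{OPT}}{\ln R-\ln\ln R-2}.$$

We need a rule under which a claimed user is shared by about $\ln R$ products on average, although every new claim is clean. We first describe an ideal random process in which a move can receive any level. Then we imitate it with users whose levels are fixed. Set

$$K=\lfloor\ln R-\ln\ln R\rfloor,\qquad p=K/n,\qquad\theta=R^{-3},$$
$$\delta=(1-p)^n,\qquad\kappa=(1+Rp/\theta)^R-1.$$

For large $R$ we have $\delta\ge\ln R/(2R)$ and $\kappa\le2\ln R/R^4$.

**The ideal process.** Fix a schedule, and let $j(x)$ be the product that makes move $x$. Move $x$ is *live at* $t\ge x$ if $j(x)$ makes none of the moves $x+1,\dots,t$. A *chain* is a sequence $c=(x_1<\dots<x_h)$ in which each $x_i$ is live at $x_{i+1}$.

Mark each move independently with probability $p$. The *parent* of a marked move $y$ is the latest earlier marked move that is live at $y$, if there is one. A chain *occurs* if it consists of a marked move and all its ancestors. Let $\mu(c)$ be the probability of this event, with $\mu(\emptyset)=1$. The event depends only on the marks up to $x_h$, and $\mu(c)=p^h(1-p)^m$ for an integer $m\le hn$.

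If $x<y$ are marked and $x$ is live at $y$, then $x$ is an ancestor of $y$. Indeed, the parent of $y$ is either $x$ or a later move at which $x$ is also live.

Let $c$ be empty or end in a move that is live at $t$. Define $\mathcal E(c,t)$ as the set of chains of length at most $R$ that properly extend $c$, and whose last move is the only added move that is live at $t$. For such a chain $c'$, put $\nu(c')=\mu(c')/\mu(c)$. For a set $A$ of products, let $Z_A(c')$ count the added moves made by products in $A$.

**Lemma 5.** *For every set $A$ of at most $R$ products,*

$$\sum_{c'\in\mathcal E(c,t)}\nu(c')\le1-\delta,\qquad\sum_{c'\in\mathcal E(c,t)}\nu(c')\bigl(\theta^{-Z_A(c')}-1\bigr)\le\kappa.$$

*Proof.* Condition on the occurrence of $c$, so that $c'$ occurs with probability $\nu(c')$. By the ancestor property, an occurring $c'$ must end in the earliest marked move after $c$ that is live at $t$. These events are therefore disjoint. With probability at least $\delta$ there is no such move, which proves the first bound.

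For the second bound, find that earliest move by scanning the moves live at $t$ forwards. Then find its successive parents by scanning backwards, until $c$ is reached. Each scan involves at most one move per product, and each of these is either unexposed or known to be unmarked. So the move found belongs to a product in $A$ with conditional probability at most $Rp$. If $Z$ counts such moves over the first $R$ scans, then $\mathbb E\,\theta^{-Z}\le(1+Rp/\theta)^R$. □

**Fixed levels.** A *type* is a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_R)$ of sets of products. In a random type, every product joins every set independently with probability $\theta$. The level of $j$ is the least $\ell$ with $j\in\Lambda_\ell$, or 0 if there is none.

A chain $c$ of length $h\le R$ *fits* $\Lambda$ if $j(x_i)\in\Lambda_i$ for all $i$. Put $m_\Lambda(c)=\mu(c)\theta^{-h}$ if it fits, and $m_\Lambda(c)=0$ otherwise. Thus $\mathbb E_\Lambda m_\Lambda(c)=\mu(c)$.

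Write $c_i=(x_1,\dots,x_i)$. The chain is *good* for $\Lambda$ if each $j(x_i)$ has level $i$ and

$$\sum_{c'\in\mathcal E(c_i,x_{i+1})}m_\Lambda(c')\le m_\Lambda(c_i)\qquad(1\le i<h). \tag{4}$$

Prefixes of good chains are good, and goodness depends only on the schedule up to $x_h$.

**Lemma 6.** *For every schedule and every move $t$,*

$$\mathbb E_\Lambda\sum_{c\text{ good, ending in }t}m_\Lambda(c)\ \ge\ p\,\bigl(1-O(R^{-1/2})\bigr).$$

*Proof.* The left side equals $\sum_c\mu(c)\Pr(c\text{ is good}\mid c\text{ fits})$, over the chains of length at most $R$ that end in $t$.

Without the length restriction, the $\mu(c)$ sum to $p$. Given that $t$ is marked, expose its ancestors backwards. Each step ends the chain with probability at least $\delta$, so the length exceeds $R$ with probability at most $(1-\delta)^R\le R^{-1/2}$. Each step finds a move of any given product with probability at most $p$. So a product repeats among the first $R$ moves exposed with probability at most $R^2p$.

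It remains to consider a chain $c$ of length at most $R$ whose products are distinct. Let $A$ be the set of these products, and condition on $c$ fitting. Some product in $A$ has the wrong level with probability at most $R^2\theta=1/R$.

Fix $i$. The ratio of the two sides of (4) is $Y=\sum_{c'}\nu(c')X(c')$, where

$$X(c')=\prod_{\ell>i}\frac{\mathbf 1[j(x'_\ell)\in\Lambda_\ell]}{\theta}$$

and the product runs over the added moves $x'_\ell$ of $c'$. Write $Y=Y_0+Y_1$, where $Y_0$ collects the terms with $Z_A(c')=0$.

The conditioning does not affect $Y_0$, so $\mathbb EY_0\le1-\delta$ by Lemma 5. For two of its terms we have $\mathbb E[X(c')X(c'')]\le\theta^{-Z_{A'}(c'')}$, where $A'$ is the set of products added in $c'$. Lemma 5 thus gives $\operatorname{Var}Y_0\le\kappa$.

For a term of $Y_1$, the conditional mean of $X(c')$ is at most $\theta^{-Z_A(c')}\le2(\theta^{-Z_A(c')}-1)$. Hence $\mathbb EY_1\le2\kappa$. By the inequalities of Chebyshev and Markov,

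$$\Pr(Y>1)\le\Pr\bigl(Y_0>1-\tfrac\delta2\bigr)+\Pr\bigl(Y_1>\tfrac\delta2\bigr)\le\frac{8\kappa}{\delta^2}.$$

Summing over $i$, condition (4) fails with probability at most $8R\kappa/\delta^2=O(1/R)$. □

*Proof of Theorem 3.* For each type $\Lambda$, create $Q\Pr(\Lambda)\theta^{-R}$ users with the levels of $\Lambda$. Here $Q$ is a large integer for which these numbers, and all numbers $Q\Pr(\Lambda)m_\Lambda(c)$, are integers. Such a $Q$ exists because, over all schedules, $m_\Lambda(c)$ takes finitely many values, all rational.

*Reservations.* We treat each type $\Lambda$ separately. Let $B(\emptyset)$ be the set of all its users, and let $c^-$ denote $c$ without its last move. At move $t$, for each good chain $c$ ending in $t$, choose a set $B(c)\subseteq B(c^-)$ of $Q\Pr(\Lambda)m_\Lambda(c)$ users. We require it to be disjoint from $B(c')$ for every other good $c'\in\mathcal E(c^-,t)$.

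The chain $c$ is the only member of $\mathcal E(c^-,t)$ that ends in $t$, so the other sets have already been chosen. If $c^-\neq\emptyset$, there is enough room by (4). If $c^-=\emptyset$, there is enough room because Lemma 5 gives $\sum_{c'\in\mathcal E(\emptyset,t)}m_\Lambda(c')\le\theta^{-R}$.

*Invariant.* We claim that if two good chains end in moves live at $t$ and their sets intersect, then one is a prefix of the other. By induction on $t$, we may assume that one of them, $c$, ends in $t$. Let $c'$ be the other.

Suppose first that $c'$ ends before $t$. Since $B(c)\subseteq B(c^-)$, induction shows that one of $c'$ and $c^-$ is a prefix of the other. If $c'$ properly extended $c^-$, it would have a prefix in $\mathcal E(c^-,t)$. The set of that prefix contains $B(c')$ and is disjoint from $B(c)$, a contradiction. So $c'$ is a prefix of $c^-$.

If $c'$ also ends in $t$, the previous case shows that $c^-$ and $(c')^-$ are prefixes of each other. Then $c=c'$, and the invariant follows.

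*Claims.* By the invariant, the sets reserved at move $t$ are disjoint. By Lemma 6, over all types they contain at least $k$ users, for an integer $k=Qp(1-O(R^{-1/2}))$ that does not depend on the schedule. The mover claims $k$ of these users.

If another live move claims one of them, its chain is a proper prefix of the mover's chain, so its product has a lower level. The claim is therefore clean. Moreover, every user claimed after move $t$ lies in $B(c)$ for some good $c\in\mathcal E(\emptyset,t)$. By Lemma 5, at most $Q\sum_{c\in\mathcal E(\emptyset,t)}\mu(c)\le Q$ users are claimed.

*Removing the dependence on history.* Let the actions of $j$ be all $k$-sets of users at which it has positive level. Make the choices above deterministically, and let $\mathcal W$ be the set of profiles produced by finite schedules.

For each $j$ and each $s_{-j}$ that arises in $\mathcal W$, fix one schedule whose profile agrees with $s_{-j}$. Append a move of $j$, and let $F_j(s_{-j})$ be the resulting claim. This response is clean and leads to a profile in $\mathcal W$. Define $F_j$ arbitrarily elsewhere.

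In the instance given by Lemma 4, best responses from the empty state never leave $\mathcal W$. Every reachable state thus has loss at least $(nk-\varepsilon)/(Q+\varepsilon)$. For small $\varepsilon$ this is $K(1-O(R^{-1/2}))$, which is at least $\ln R-\ln\ln R-2$ for large $R$. □

**Corollary 1.** *With exact responses from empty seed sets, the optimal worst-case loss is $(1+o(1))\ln R$ as $R\to\infty$ with $n\ge R^9$. With unrestricted resolution, it lies between $(\frac19-o(1))\ln n$ and $(1+o(1))\ln n$. The same bounds hold for the worst-case loss of the best state in a sink equilibrium.*

*Proof.* Combine Theorems 1 and 3. For unrestricted resolution, use $R=n$ in the first and $R=\lfloor n^{1/9}\rfloor$ in the second. Theorem 1 may be started inside any sink, and the reachable states in Theorem 3 contain a sink. □

### 5.3 Fair Schedules

A schedule is *$D$-fair* if every product moves in every window of $D$ consecutive moves. In particular, every schedule with fewer than $D$ moves is $D$-fair.

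**Theorem 4.** *For $D\ge n\ge2$, there is an AtIic instance with $n$ products and unit budgets in which every state reached from empty seed sets by a $D$-fair schedule of exact best responses satisfies*

$$\sigma(\mathbb S)\le\frac{9\lceil\sqrt D\rceil}{n}\,\mathrm{OPT}.$$

*Proof.* Let $b=\lceil\sqrt D\rceil$. The users form two copies of $\{1,\dots,2b\}^n$, where coordinate $j$ is the level of product $j$. Put $k=(2b)^{n-1}/2$, so that there are $8bk$ users. An action consists of $k$ users and a *tag*, which will record the number of its move modulo $2b^2$.

The responses below will be unique best responses, so a second consecutive move by the same product changes nothing. We delete such moves, which preserves $D$-fairness.

The mover then sees the tag of the preceding move, unless it makes the first move. All visible tags come from the last $b^2$ moves. The preceding move's tag is therefore the only one followed by $b^2$ unused residues. So the mover can compute the number of its own move modulo $2b^2$ from $s_{-j}$.

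Divide the moves into epochs of length $b^2$, and each epoch into $b$ blocks of length $b$. Epochs use the two copies alternately. In block $\ell$, the mover claims $k$ users of the current copy at which its level is $\ell$, and at which no other product tagged with this block has level $\ell$. The number of such users is at least

$$(2b)^{n-1}\Bigl(1-\frac{b-1}{2b}\Bigr)\ge k.$$

By fairness, every live claim on this copy was made in the current epoch. Claims from earlier blocks have lower levels, and claims from this block are avoided. The response is therefore clean. Lemma 4 gives $\sigma\le8bk+\varepsilon$ and $\mathrm{OPT}\ge nk-\varepsilon$, and a small $\varepsilon$ completes the proof. □

Theorem 4 has three consequences for the worst-case loss.

- A schedule of $O(M)$ moves, with $M\ge n$, loses $\Omega(n/\sqrt M)$. Thus Theorem 2 is tight up to a factor $O(\log^2n)$.
- A sequence of full rounds is $(2n-1)$-fair. It loses $\Omega(\sqrt n)$, however many rounds are played and however each one is ordered.
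- Polynomially many uniformly random moves are $O(n\log n)$-fair with probability at least $1-1/n$. They lose $\Omega(\sqrt{n/\log n})$, so the sleeps in Algorithm 1 cannot be omitted.

## 6 CONCLUSION

Control over timing alone brings selfish best responses in the AtI model within a logarithmic factor of the optimal influence. Independent heavy-tailed pauses achieve this, and full knowledge of the instance does not improve the order of the worst-case loss. Long pauses are also necessary: a polylogarithmic guarantee requires some product to sit out $n^2/\mathrm{polylog}(n)$ consecutive moves.

The leading constant is determined in terms of the resolution when $n\ge R^9$. In terms of $n$ alone, we only place it between $1/9$ and $1$. We also leave open whether the lower bounds hold on graphs of polynomial size or under the linear threshold variant. Our results concern the worst case, and we have not evaluated the schedule on real networks.
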